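# Beyond Partitions: Max-Min Optimal Watermarks for Language Models with a Finite Key

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark for a large language model (LLM) couples the next token with a key shared with a detector. Tsur et al. computed the max-min one-shot detection probability for a key with $k$ values and token probabilities at most $\lambda$, among tests that partition the vocabulary into $k$ bins. We keep the key size fixed and optimize over all tests.

When $1/(k\lambda)$ is an integer, or $k\le3$, we solve this problem exactly in the large-vocabulary limit, at every false-alarm rate. The optimal scheme gives each token a uniformly random list of key values and couples token and key by a maximum flow. For a vocabulary of $m$ tokens, its worst-case miss probability is within $1/(2\lambda m)$ of optimal.

In the same limit, partitions are optimal for $k\le3$ and strictly suboptimal for every $k\ge4$ and every $\lambda\in(0,1)$. We also find the sharp asymptotics of the optimal error as $\min(k,1/\lambda)\to\infty$, with no divisibility assumption. Partitions have error $\Omega(\lambda^{1/3})$ at every key size, whereas lists reach $(\frac12+o(1))\lambda\ln(1/\lambda)$. Finally, we show that an exact solution for all $(k,\lambda)$ would determine the optimal rate of binary codes.

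## 1 Introduction

An LLM generates text by repeatedly drawing a token $X$ from a next-token distribution $Q$. Watermarking makes this draw depend on a secret key $S$, so that a detector holding the key can recognize the text later [2, 3, 4]. Two requirements shape the design. The token should still have law $Q$ for an observer without the key, and the detector should work without knowing $Q$.

Tsur, Long, Verdun, Hsu, Permuter and Calmon [1] studied these requirements for a single token. Their key is uniform on $k$ values, public randomness is free, and $Q$ is known only to satisfy the min-entropy constraint $\|Q\|_\infty\le\lambda$. Their correlated channel (CC) watermark has two steps:

1. *Generation.* Each token receives one public random label in $[k]$. The label of the sampled token is maximally coupled with $S$.
2. *Detection.* The detector checks whether the observed token has label $S$.

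Their main result [1, Theorem 3] gives the max-min detection probability in this family, attained by a uniformly random balanced partition.

With one label per token, a longer key can hurt. It lowers the false-alarm rate, but it also creates more bins whose masses must be balanced. At $\lambda=1/k$ and for large vocabularies, the CC detection probability tends to $1-1/(2e)\approx0.816$ as $k\to\infty$, although key length and entropy both diverge. We ask what the same key can achieve when the test is unrestricted.

### 1.1 Main Contributions

Our main result, Theorem 1, is the counterpart of [1, Theorem 3] for arbitrary tests. It identifies the optimal public randomness, coupling and test for every false-alarm rate and every prior. It holds when $1/(k\lambda)$ is an integer, and for all $\lambda$ when $k\le3$. The first case includes all settings in which key length and min-entropy are whole numbers of bits and the key length does not exceed the min-entropy. In that case Proposition 2 gives an exact formula for the value. The theorem is exact as the vocabulary grows and has an explicit additive gap at each finite size.

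We then settle when the value found in [1] is the true max-min value. For large vocabularies and any $\lambda\in(0,1)$, this happens if and only if $k\le3$ (Theorem 2).

For general $k$ and $\lambda$, Theorem 3 shows that the optimal error probability is
$$\frac1{2k}+(1+o(1))\frac{\varepsilon}{2k},\qquad\text{where}\quad\varepsilon-\ln(1+\varepsilon)=k\lambda\ln\min(k,1/\lambda),$$
as $\min(k,1/\lambda)\to\infty$. We do not obtain an exact value for every pair $(k,\lambda)$. Proposition 4 shows that doing so contains a classical problem of coding theory.

**Related Work.** The model, and the reduction to an extreme point of the min-entropy constraint, come from [1]. Partition-based couplings also appear in [5, 6]. The closest follow-up is SimplexWater [7], which optimizes over all binary scores for $\lambda\ge1/2$. It uses no public randomness and attains its bound with $k=2(m-1)$ key values, so the key grows with the vocabulary. Huang et al. [8] find the minimax loss of a model-agnostic watermark when the key is unrestricted. He et al. [9] obtain exact limits when either the detector or the law of the key may depend on the model. Lattimore [10] studies sequence-level detection of the Gumbel watermark, which has a continuous key. Here the key size is prescribed, and neither the key nor the test depends on $Q$.

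Our proofs use ideas from the literature on matchings. The discrete Hessian argument for concavity of expected matroid rank is due to Dughmi, Roughgarden and Yan [11]; see also [12]. The divisible case of Lemma 2 adapts it. Kovačević [13] combines concavity and symmetry to prove that uniform sampling is optimal in transitive matroids. For cuckoo hashing with uniformly chosen cells, [14, 15] show that two consecutive list sizes are best. The two-choice count in Section 5 follows the approach of [16].

## 2 One-Shot Watermarking with Arbitrary Tests

This section states the max-min problem and finds the best coupling for a given test. All proofs are in Appendix A.

### 2.1 Problem Setting

Fix $k\ge2$ and $\lambda\in(0,1)$, and put $n=\lceil1/\lambda\rceil$. The vocabulary is $[m]$ with $m\ge n$. Let $\mathcal Q_\lambda$ be the set of distributions on $[m]$ with $\|Q\|_\infty\le\lambda$. Its extreme points are the relabellings of
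$$Q_\lambda=(q_1,\dots,q_n)=(\lambda,\dots,\lambda,\,1-(n-1)\lambda),$$
padded with zeros.

Alice, the watermarker, shares a key $S\sim\mathrm{Unif}[k]$ with Bob, the detector. All parties, including outside observers, see a public random variable $B$ that is independent of $S$.

**Definition 1 (Scheme).** A scheme consists of a law for $B$, a test $g(x,s,b)\in\{0,1\}$, and a sampling rule $Q_{X|S,B}$ for each $Q$. The law of $B$ and the test do not depend on $Q$. The sampling rule has *zero perception*:
$$\frac1k\sum_{s}Q_{X|s,b}=Q\qquad\text{for every }b.$$

The constraint is imposed for each $b$ because $B$ is public, and the CC watermark satisfies it. Randomized tests are covered, since Bob's coins can be included in $B$.

The false-alarm probability $P_{\rm fa}(Q)$ is the probability that $g=1$ when $X\sim Q$ is independent of $(S,B)$. The miss probability $P_{\rm md}(Q)$ is the probability that $g=0$ when $X\sim Q_{X|S,B}$. For priors $(\pi_0,\pi_1)$, the max-min detection probability is
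$$R_m^\circ(k,\lambda)=\sup_{\text{schemes}}\ \inf_{Q\in\mathcal Q_\lambda}\big\{1-\pi_0P_{\rm fa}(Q)-\pi_1P_{\rm md}(Q)\big\}.$$
Lemma 1 and Theorem 1 allow any priors. Elsewhere we take $\pi_0=\pi_1=\frac12$, as in [1, Theorem 3].

### 2.2 Characterizing the Optimal Coupling

Given $B$, a test assigns to each token the *list* $A_x=\{s:g(x,s,B)=1\}$. Partition tests are those in which every list is a singleton. The following is the finite form of Strassen's theorem.

**Proposition 1.** Given $Q$ and lists $\mathbf A=(A_x)_x$, the minimum of $\Pr[S\notin A_X]$ over couplings of $Q$ and $\mathrm{Unif}[k]$ is
$$D(Q,\mathbf A)=\max_{T\subseteq[k]}\Big\{Q(\{x:A_x\subseteq T\})-\frac{|T|}k\Big\}.\tag{1}$$
An optimal coupling is obtained from one maximum-flow computation.

For singleton lists, (1) is the total variation (TV) distance between the law of the label and the uniform law. This is the quantity analyzed in [1].

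## 3 A List-Based Watermarking Scheme

### 3.1 Random Lists

Let $\mu$ be a probability law on subsets of $[k]$.

**Algorithm 1 (List watermark with law $\mu$).**

1. *Public randomness:* draw $A_1,\dots,A_m$ independently from $\mu$.
2. *Alice:* compute the coupling of Proposition 1 and sample $X$ from it, conditionally on $S$.
3. *Bob:* declare a watermark if and only if $S\in A_X$.

With the lists independent and distributed as $\mu$, write
$$d(\mu)=\mathbb E|A_1|,\qquad\beta(\mu)=\mathbb E\,D(Q_\lambda,\mathbf A),\qquad\gamma=\frac{n-1}{2m}\le\frac1{2\lambda m}.$$

**Lemma 1.**

(a) The list watermark has $P_{\rm fa}(Q)=d(\mu)/k$ for all $Q$, and $P_{\rm md}(Q)\le\beta(\mu)$ for all $Q\in\mathcal Q_\lambda$.

(b) For an arbitrary scheme, let $\mu_B$ be the empirical law of its $m$ lists. If $\mathbf Q$ is a uniformly random relabelling of $Q_\lambda$, then
$$\mathbb EP_{\rm fa}(\mathbf Q)=\mathbb E\,d(\mu_B)/k,\qquad\mathbb EP_{\rm md}(\mathbf Q)\ge\mathbb E\beta(\mu_B)-\gamma.$$

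Consequently $R^\circ\le R_m^\circ\le R^\circ+\pi_1\gamma$, where
$$R^\circ(k,\lambda)=1-\min_\mu\big\{\pi_0\,d(\mu)/k+\pi_1\beta(\mu)\big\}.\tag{2}$$

### 3.2 Optimizing the Lists

Problem (2) minimizes a polynomial in $2^k$ variables. We solve it under the hypothesis
$$\frac1{k\lambda}\in\mathbb N\qquad\text{or}\qquad k\le3.\tag{H}$$

**Lemma 2.** Under (H), the function $\beta(\mu)$ is convex in $\mu$.

For real $d\in[0,k]$, define the *uniform list law* $\mu_d$ as follows. Draw a size in $\{\lfloor d\rfloor,\lceil d\rceil\}$ with mean $d$, and then draw a uniformly random subset of that size. Put $\beta_d=\beta(\mu_d)$.

**Theorem 1 (Max-min detection over all tests).** Assume (H).

(i) Let $\alpha\in[0,1]$. The list watermark with law $\mu_{\alpha k}$ has $P_{\rm fa}=\alpha$ and $P_{\rm md}\le\beta_{\alpha k}$ on all of $\mathcal Q_\lambda$. Conversely, every scheme with $P_{\rm fa}\le\alpha$ on $\mathcal Q_\lambda$ satisfies
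$$\sup_{Q\in\mathcal Q_\lambda}P_{\rm md}(Q)\ge\beta_{\alpha k}-\gamma.$$

(ii) For all priors,
$$R^\circ(k,\lambda)=1-\min_{0\le d\le k}\big\{\pi_0\,d/k+\pi_1\beta_d\big\},$$
and the function being minimized is convex in $d$.

The scheme in (i) depends only on $k$ and $\alpha$. It is therefore optimal for all min-entropy levels satisfying (H) at once.

For $k\le3$ and equal priors, Theorem 2 below gives the value. In the divisible case we can evaluate $\beta_d$ explicitly.

**Proposition 2 (Exact value).** Let $1/\lambda=n=ck$ with $c\in\mathbb N$, and let $p_j=\mathbb E_{\mu_d}\big[\binom j{|A|}/\binom k{|A|}\big]$. Define power series $F_{a,b}(z)$ and $G_{a,b}(z)$ for $0\le a\le b\le k$ as follows. Set $F_{a,a}=G_{a,a}=1$. For $a<b$, expand
$$e^{(p_b-p_a)z}-\sum_{a<j<b}\binom{b-a}{j-a}F_{a,j}G_{j,b}.$$
Let $G_{a,b}$ consist of the terms of degree less than $c(b-a)$, and let $F_{a,b}$ consist of the rest. With $E_j=e^{p_0z}F_{0,j}$,
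$$\beta_d=(n-1)!\,[z^n]\sum_{j=0}^k\binom kj\big(zE_j'-cjE_j\big)G_{j,k}.$$

Here $[z^n]$ extracts the coefficient of $z^n$. The formula takes $O(k^3n^2)$ arithmetic operations.

**Corollary 1.**

(a) Without (H), Theorem 1(i) holds with $\gamma$ replaced by $\gamma+k\lambda$.

(b) Assume (H), and relax zero perception to $\mathbb E_B\mathsf{TV}\big(\frac1k\sum_sQ_{X|s,B},\,Q\big)\le\alpha_p$. The optimal worst-case miss probability at false-alarm rate $\alpha$ then lies between
$$(\beta_{\alpha k}-\alpha_p)_+-\gamma\qquad\text{and}\qquad(\beta_{\alpha k}-\alpha_p)_++(1-\alpha)^m.$$

The shift by $\alpha_p$ is the same as in the known-model result of [8].

**Remark 1 (Sequential use).** Apply Algorithm 1 at $t$ successive steps with fresh keys and lists. For text independent of the keys and lists, the number of hits is $\mathrm{Bin}(t,\alpha)$. For watermarked text whose next-token distributions all lie in $\mathcal Q_\lambda$, each step is a hit with conditional probability at least $1-\beta_{\alpha k}$. The number of hits then stochastically dominates $\mathrm{Bin}(t,1-\beta_{\alpha k})$.

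### 3.3 Comparison with Partitions

By [1, Theorems 3 and 4], the max-min value over partition tests converges, as $m\to\infty$, to
$$R^{\rm CC}(k,\lambda)=1-\frac1{2k}-\frac{\beta_1}2.$$
This is the point $d=1$ in Theorem 1(ii). The next result does not assume (H).

**Theorem 2 (When partitions are optimal).** For every $\lambda\in(0,1)$,
$$R^\circ(k,\lambda)=R^{\rm CC}(k,\lambda)\ \text{ if }k\le3,\qquad R^\circ(k,\lambda)>R^{\rm CC}(k,\lambda)\ \text{ if }k\ge4.$$

## 4 General Key Sizes and Entropies

We now drop (H) and quantify the gain over partitions. Let $\phi(x)=x-\ln(1+x)$.

**Theorem 3 (Sharp asymptotics).** Let $N=\min(k,1/\lambda)$, and let $\varepsilon>0$ solve $\phi(\varepsilon)=k\lambda\ln N$. As $N\to\infty$, uniformly in $k$ and $\lambda$,
$$R^\circ(k,\lambda)=1-\frac1{2k}-(1+o(1))\frac{\varepsilon}{2k}.$$
The same holds for $R_m^\circ$, uniformly over $m\ge\lambda^{-2}$.

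**Proposition 3 (Limits of partitions).** For all $k$ and $\lambda$, we have $\beta_1\ge\frac14\min\{1,\sqrt{k/n}\}$. Hence $1-R^{\rm CC}(k,\lambda)\ge\frac18n^{-1/3}$ for every $k$.

Theorem 3 has two limiting regimes.

- If $k\lambda\ln N\to0$, the optimal error exceeds $1/(2k)$ by $(1+o(1))\sqrt{\lambda\ln k/(2k)}$. For partitions the excess is at least $\frac18\sqrt{k/n}$, which is larger by a factor of order $k/\sqrt{\ln k}$.
- If $k\lambda\ln N\to\infty$, the optimal error is $(\frac12+o(1))\lambda\ln(1/\lambda)$. No partition test has error $o(\lambda^{1/3})$, whatever its key size.

The problem changes character at low entropy. Let $\mathsf M(k,2j)$ be the largest size of a binary code of length $k$ and minimum distance at least $2j$.

**Proposition 4 (Connection with codes).** Let $\lambda=1-j/k$ for an integer $1\le j\le k/2$. Then
$$\frac1{4k\,\mathsf M(k,2j)}\le1-\frac\lambda2-R^\circ(k,\lambda)\le\frac{k+1}{4\,\mathsf M(k,2j)}.$$
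Moreover, at $(k,\lambda)=(8,3/4)$ some law $\mu$ with $d(\mu)=4$ has $\beta(\mu)<\beta_4$.

Thus Theorem 1(i) is false if (H) is simply deleted. For $\lambda>3/4$, evaluating $R^\circ$ at all key sizes would give the optimal rate of binary codes of relative distance $2(1-\lambda)$. To our knowledge that rate remains unknown.

## 5 Numerical Examples

Take $\lambda=1/k$ and $1\le d\le2$, and view the lists as loops and edges of a multigraph on $[k]$. In a maximum matching of tokens to keys, each tree component leaves one key unmatched and every other component leaves none. Cayley's formula then gives
$$\beta_d=\frac1k\sum_{j=1}^{k-1}\binom kj\,j^{j-2}\,\frac{k!}{(k-j+1)!}\left(\frac{d-1}{\binom k2}\right)^{j-1}p_{k-j}^{\,k-j+1}.$$

The table shows the resulting detection probabilities. The list sizes in the first two rows are not optimized, and the last row follows from Theorem 3.

| $k=1/\lambda$ | Best partition test | List watermark |
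|---|---|---|
| $4$ | $0.717$ | $0.725$ at $d=1.5$ |
| $16$ | $0.791$ | $0.867$ at $d=2$ |
| $\to\infty$ | $0.816$ | $1$ |

For $m=10^5$ and $\lambda=1/16$, Lemma 1 gives $R_m^\circ-R^\circ<4\cdot10^{-5}$.

## 6 Conclusion

For keys with at least four values, partitioning the vocabulary loses detection power at every positive entropy level. Under (H), uniformly random lists with a maximum-flow coupling attain the whole max-min trade-off for large vocabularies. Without (H), list watermarks attain the sharp asymptotic error as key length and entropy grow. Two questions remain open: the exact value at finite vocabulary size, and whether uniform lists are exactly optimal for every $\lambda\le1/k$.

## Appendix A. Proofs

We write $\mathcal E(\mu)=d(\mu)/k+\beta(\mu)$, so that $R^\circ=1-\frac12\min_\mu\mathcal E(\mu)$ for equal priors. The binary relative entropy is denoted by $\mathsf{KL}$.

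### A.1 Proof of Proposition 1

Join a source to each token $x$ with capacity $Q(x)$. Join $x$ to each $s\in A_x$ with infinite capacity, and join each $s$ to a sink with capacity $1/k$.

A coupling restricted to the pairs with $s\in A_x$ is a flow. Conversely, a flow extends to a coupling by adding the normalized product of its unused marginals. Hence the largest value of $\Pr[S\in A_X]$ is the maximum flow.

Among the cuts whose source side contains exactly the keys in $T$, the least capacity is $|T|/k+1-Q(\{x:A_x\subseteq T\})$. The max-flow min-cut theorem gives (1). $\square$

### A.2 Proof of Lemma 1

(a) The false-alarm formula is immediate. By (1), the map $Q\mapsto\mathbb ED(Q,\mathbf A)$ is convex. It is also invariant under relabelling, so its maximum on $\mathcal Q_\lambda$ is attained at $Q_\lambda$.

(b) The mean of $\mathbf Q$ is uniform on $[m]$, which gives the first identity.

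For the inequality, condition on $B$ and draw $I_1,\dots,I_n$ independently and uniformly from $[m]$. Set $J_i=I_i$ if $I_i\notin\{J_1,\dots,J_{i-1}\}$. Otherwise draw $J_i$ uniformly outside that set. Then $(J_i)$ is a uniform sample without replacement, and $\Pr[J_i\ne I_i]=(i-1)/m$.

Placing mass $q_i$ on token $J_i$ realizes $\mathbf Q$, while the lists $A_{I_i}$ are independent with law $\mu_B$. Changing the $i$th list changes (1) by at most $q_i$. The two expected values of $D$ therefore differ by at most
$$\sum_iq_i\,\frac{i-1}m\le\frac{n-1}{2m},$$
where we used that $q_i$ is nonincreasing. Proposition 1 now gives (b).

The lower bound on $R_m^\circ$ follows from (a). The upper bound follows from (b), because an infimum over $Q$ is at most the average over $\mathbf Q$. $\square$

### A.3 Proof of Lemma 2

**The residual function.** Let $\mathcal F$ be a finite family of weighted lists $(q,A)$ of total weight at most one. Define
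$$h(T)=\sum_{(q,A)\in\mathcal F}q\,\mathbf 1[A\subseteq T]-\frac{|T|}k,\qquad D(\mathcal F)=\max_Th(T),\qquad r(A)=D(\mathcal F)-\max_{T\supseteq A}h(T).$$
The function $h$ is supermodular. The function $r$ is nondecreasing, with $r(\emptyset)=0$. It is also submodular: apply the supermodular inequality for $h$ to maximizers $T\supseteq A$ and $T'\supseteq A'$. Since $D(\mathcal F)\ge0$, the value $r([k])$ is at least one minus the total weight of $\mathcal F$.

Adding one weighted list $(q,A)$ increases $D$ by $(q-r(A))_+$. Adding both $(q,A)$ and $(q',A')$ increases it by
$$\max\{0,\ q-r(A),\ q'-r(A'),\ q+q'-r(A\cup A')\}.$$
Put $\rho=\min(q,r)$ and $\rho'=\min(q',r)$. Since $r(A\cup A')\le r(A)+r(A')$, this maximum equals
$$(q-r(A))_++(q'-r(A'))_++K(A,A'),$$
where
$$K(A,A')=\big(\rho(A)+\rho'(A')-r(A\cup A')\big)_+.$$

Now let $w$ be a difference of two list laws, and differentiate $\beta(\mu+tw)$ twice along the segment joining them. The result is a sum over ordered pairs of distinct tokens, with an expectation over the family $\mathcal F$ of the other $n-2$ lists. Because $\sum_Aw(A)=0$, only the term $K$ survives. It therefore suffices to prove
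$$\sum_{A,A'}w(A)w(A')K(A,A')\ge0\tag{3}$$
for each such family. For these families, $r([k])\ge q+q'$.

**Case 1: $1/(k\lambda)\in\mathbb N$.** All weights equal $1/n$ and $k$ divides $n$, so $\bar r=nr$ is integer valued. Hence
$$nK(A,A')=\mathbf 1\big[\bar r(A)=\bar r(A')=\bar r(A\cup A')=1\big].$$
On the sets with $\bar r(A)=1$, write $A\sim A'$ if $\bar r(A\cup A')=1$. If $A\sim A'\sim A''$, then submodularity and monotonicity give
$$\bar r(A\cup A'\cup A'')\le\bar r(A\cup A')+\bar r(A'\cup A'')-\bar r(A')=1.$$
So $\sim$ is an equivalence relation. The left side of (3) equals $\frac1n\sum_{\mathcal C}w(\mathcal C)^2$, summed over its classes, and is nonnegative.

**Case 2: $k\le3$.** The kernel $K$ vanishes if either list is empty or if their union is $[k]$. For $k=2$ it is therefore diagonal and nonnegative.

Let $k=3$. Write $i$ for the singleton $\{i\}$ and $w_A$ for $w(A)$, and put $\bar K(A,A')=K(A,A')+K(A',A)$. For a pair $P=\{i,j\}$, set
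$$e=\bar K(P,P),\qquad b_i=\bar K(i,P),\qquad b_j=\bar K(j,P),\qquad v=\bar K(i,j).$$
In each of these entries the union of the two lists is $P$. The function $(y,y')\mapsto(y+y'-r(P))_+$ is nondecreasing and supermodular. Therefore $0\le v\le\min(b_i,b_j)$ and $e+v\ge b_i+b_j$. It follows that the form
$$v(w_P+w_i+w_j)^2+(b_i-v)(w_P+w_i)^2+(b_j-v)(w_P+w_j)^2+(e+v-b_i-b_j)w_P^2$$
is nonnegative.

Subtract these three forms, one for each pair, from the quadratic form of $\bar K$. What remains is
$$\sum_i\big[\bar K(i,i)-\bar K(i,P)-\bar K(i,P')\big]w_i^2,$$
where $P$ and $P'$ are the two pairs containing $i$. It suffices to show that
$$K(i,P)+K(P',i)\le K(i,i),\tag{4}$$
since we can add the same inequality with $P$ and $P'$ exchanged.

Each term on the left of (4) is at most $K(i,i)$, because $y\mapsto\min(q,y)-y$ and $y\mapsto\min(q',y)-y$ are nonincreasing. This settles (4) when one term is zero. If both are positive, use
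$$r(P)+r(P')\ge r(i)+r([3])\ge r(i)+q+q'.$$
Their sum is then at most
$$\rho(i)+q'-r(P)+q+\rho'(i)-r(P')\le\rho(i)+\rho'(i)-r(i)\le K(i,i).$$
This proves (4), and hence (3). $\square$

### A.4 Proof of Theorem 1

Fix $d$. Let $r_i$ be the residual function of the tokens other than $i$, with lists drawn independently from $\mu_d$. Put
$$u(A)=\sum_{i=1}^n\mathbb E\,(q_i-r_i(A))_+.$$
The derivative of $\beta$ at $\mu_d$ in the direction $\mu-\mu_d$ is $\mathbb E_\mu u-\mathbb E_{\mu_d}u$.

A truncation $\min(q_i,r_i)$ of a nondecreasing submodular function is again nondecreasing and submodular. Thus $u$ is nonincreasing and supermodular. Since $\mu_d$ is invariant under permutations of $[k]$, the value $u(A)$ depends only on $\ell=|A|$. The sequence $u(\ell)$ is therefore nonincreasing and convex. We extend it to $[0,k]$ by linear interpolation, so that $\mathbb E_{\mu_d}u=u(d)$. None of this uses (H).

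Under (H), Lemma 2 and Jensen's inequality give
$$\beta(\mu)\ge\beta_d+\mathbb E_\mu u(|A|)-u(d)\ge\beta_d+u(d(\mu))-u(d).\tag{5}$$
Consequently
$$\beta_d=\min\{\beta(\mu):d(\mu)\le d\}.\tag{6}$$
Together with (2), this gives the formula in (ii). As the value of the convex program (6), $\beta_d$ is convex in $d$.

Achievability in (i) is Lemma 1(a). For the converse, Lemma 1(b) gives $d(\mathbb E\mu_B)\le\alpha k$. Hence, by Lemma 2 and (6),
$$\sup_QP_{\rm md}(Q)\ge\mathbb E\beta(\mu_B)-\gamma\ge\beta(\mathbb E\mu_B)-\gamma\ge\beta_{\alpha k}-\gamma.\qquad\square$$

### A.5 Proof of Proposition 2

Note that $p_j=\mu_d(A\subseteq[j])$. Say that a list has *type* $(a,b)$ if it is contained in $[b]$ but not in $[a]$. This has probability $p_b-p_a$. Given $t$ lists of that type, define
$$H(T)=\#\{i:A_i\subseteq T\}-c(|T|-a),\qquad[a]\subseteq T\subseteq[b].$$
Since $H$ is supermodular, it has a largest maximizer $T^*$.

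Let $F_{a,b}$ be the exponential generating function, in $t$, of the probability that $t$ independent lists all have type $(a,b)$ and give $T^*=[b]$. Define $G_{a,b}$ in the same way with $T^*=[a]$. Both equal $1$ when $a=b$. We show that they satisfy the stated recursion.

We have $T^*=T$ if and only if

1. $H(T')\le H(T)$ for all $T'\subseteq T$, and
2. $H(T')<H(T)$ for all $T'\supsetneq T$.

Necessity is clear. Sufficiency follows from $H(T')\le H(T\cup T')+H(T\cap T')-H(T)$.

Take $T=[j]$. Condition 1 is the event defining $F_{a,j}$, applied to the lists of type $(a,j)$. Condition 2 is the event defining $G_{j,b}$, applied to the remaining lists, which have type $(j,b)$. Summing over $T$ and using symmetry gives
$$e^{(p_b-p_a)z}=\sum_{j=a}^b\binom{b-a}{j-a}F_{a,j}G_{j,b}.$$

For $a<b$, the two extreme terms are $G_{a,b}$ and $F_{a,b}$. Since $H([a])=0$ and $H([b])=t-c(b-a)$, the series $F_{a,b}$ has only terms of degree at least $c(b-a)$, and $G_{a,b}$ has only terms of smaller degree. This is the recursion.

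Finally, take $(a,b)=(0,k)$. Empty lists do not affect $T^*$ and contribute the factor $e^{p_0z}$. If $|T^*|=j$ and exactly $t$ of the $n$ lists, including the empty ones, lie in $T^*$, then $nD=t-cj$. The operator $z\frac{d}{dz}-cj$ applied to $E_j$ inserts this weight. Taking $n!\,[z^n]$ and dividing by $n$ gives the formula. $\square$

### A.6 Proof of Corollary 1

By (1), $|D(Q,\mathbf A)-D(Q',\mathbf A)|\le\mathsf{TV}(Q,Q')$.

(a) Let $n'=k\lceil1/(k\lambda)\rceil$, and let $U$ be uniform on $[n']$. Then $1\le\lambda n'\le1+k\lambda$ and $\min(q_i,1/n')\ge q_i/(\lambda n')$. Hence $\mathsf{TV}(Q_\lambda,U)\le k\lambda$.

Put $\beta'(\mu)=\mathbb ED(U,\mathbf A)$. Neither $\beta$ nor $\beta'$ depends on $m$, so Lemma 1(a) and the TV bound give $\beta'\le\beta\le\beta'+k\lambda$. Lemma 2 and (6) apply to $\beta'$. Therefore
$$\mathbb E\beta(\mu_B)\ge\mathbb E\beta'(\mu_B)\ge\beta'(\mu_{\alpha k})\ge\beta_{\alpha k}-k\lambda,$$
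and Lemma 1(b) completes the proof.

(b) By Proposition 1 and the TV bound, a relaxed scheme has $P_{\rm md}(Q)\ge\mathbb ED(Q,\mathbf A)-\alpha_p$. The converse in Theorem 1 then gives the lower bound.

For the upper bound, run Algorithm 1 with $\mu_{\alpha k}$. With probability $1-(1-\alpha)^m$, some token has $S$ on its list. Let $V$ be the event that such a token exists but the sampled token is a miss. Using a private coin, Alice replaces her token by an accepted one on a sub-event of $V$ of probability $\min\{\alpha_p,\Pr V\}$. This respects the perception constraint and leaves miss probability at most $(\beta_{\alpha k}-\alpha_p)_++(1-\alpha)^m$. $\square$

### A.7 Proof of Theorem 2

Take $d=1$ in the definition of $u$ in A.4. Fix a token of weight $q$, and let $y_s$ be the total weight of the other tokens with list $\{s\}$. Their residual function is $r(A)=\sum_{s\in A}(1/k-y_s)_+$. Put
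$$\rho_s=\min\{q,r(\{s\})\},\qquad W_s=\sum_{s'\ne s}\min\{q-\rho_s,\rho_{s'}\}.$$
This token contributes $\mathbb E\sum_sW_s/(k(k-1))$ to $u(1)-u(2)$. We claim that
$$\sum_sW_s\ge(k-1)q,\qquad\text{with equality if }k\le3.\tag{7}$$

If all $y_s\le1/k$, then $\sum_s\rho_s=q$ and $W_s=q-\rho_s$, so equality holds.

Otherwise, say $y_1>1/k$. Then $\rho_1=0$ and $r([k])>q$, so $\Sigma:=\sum_s\rho_s\ge q$. We have $W_1=\Sigma$, and for $s\ne1$,
$$W_s\ge\min\{q-\rho_s,\Sigma-\rho_s\}=q-\rho_s.$$
Summing gives the inequality in (7). If $k\le3$ and $s\ne1$, then $W_s$ has at most one nonzero term, so $W_s=q-\rho_s$. This proves the claim.

**The case $k\le3$.** By (7), $u(1)-u(2)=1/k$. The convex function $\ell/k+u(\ell)$ is thus constant on $[1,2]$, and so is minimized there. Inequality (5) with $d=1$ gives $\mathcal E(\mu)\ge\mathcal E(\mu_1)$ for all $\mu$.

**The case $k\ge4$ and $\lambda<1-1/k$.** Consider the first token, so that $q=\lambda$. The other tokens can be labelled so that $y_1>1/k$, $\rho_2<q$ and $y_3=y_4=0$:

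- If $\lambda>1/k$, give all of them label 1.
- If $\lambda\le1/k$, give them label 2, one at a time, until $y_2>1/k-\lambda$. Then $y_2\le1/k$. Give the rest label 1, so that $y_1\ge1-2/k>1/k$.

This labelling has positive probability, and we check that it gives $W_2>q-\rho_2$. If some $s'\ne2$ has $\rho_{s'}\ge q-\rho_2$, that term equals $q-\rho_2$, and key 3 or key 4 supplies another positive term. Otherwise every $\rho_s$ is less than $q$, and $W_2=r([k])-\rho_2>q-\rho_2$.

So (7) is strict with positive probability, and $u(1)-u(2)>1/k$. The derivative of $\mathcal E$ at $\mu_1$ towards $\mu_2$ is therefore negative.

**The case $k\ge4$ and $\lambda\ge1-1/k$.** For any $\lambda\ge1/2$, put $\delta=1-\lambda$. Let $A$ and $A'$ be the lists of the tokens of weights $\lambda$ and $\delta$. Then
$$D=\max\Big\{0,\ \lambda-\frac{|A|}k,\ \delta-\frac{|A'|}k,\ 1-\frac{|A\cup A'|}k\Big\}.$$
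Hence
$$\frac{|A|}k+D\ge1-\min\Big\{\delta,\frac{|A'\setminus A|}k\Big\},\quad\text{with equality if }|A|=|A'|\le\frac k2.\tag{8}$$
When $\delta\le1/k$, this gives $\mathcal E(\mu_\ell)=\lambda+\delta/\binom k\ell$ for integers $\ell\le k/2$; compare the probabilistic Sperner problem of [20]. Since $\binom k2>k$, the law $\mu_2$ is strictly better than $\mu_1$. $\square$

### A.8 Proof of Theorem 3

Put $L=\ln N$. We must show that $\min_\mu\mathcal E(\mu)=\big(1+(1+o(1))\varepsilon\big)/k$. We use the elementary bounds
$$\phi(x)\le x\ln(1+x),\qquad1+x\le2+2\phi(x)\qquad(x\ge0).\tag{9}$$

**A bound for uniform lists.** We claim that, for an absolute constant $C$,
$$\phi(x)=k\lambda\ln k\ \text{ and }\ 1+x\le k\quad\Longrightarrow\quad\beta_{1+x}\le\frac{Cx}{k\ln k}.\tag{10}$$

Fix $T$ of size $j\in[1,k-1]$, and let $\tau=j/k$. Write $1+x=\ell+\vartheta$ with $\ell\in\mathbb N$ and $0\le\vartheta<1$. A list drawn from $\mu_{1+x}$ lies in $T$ with probability at most
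$$\tau^\ell\big(1-\vartheta(1-\tau)\big)\le p:=\tau e^{-x(1-\tau)}.$$
Moreover,
$$p\le\frac{\tau}{1+x(1-\tau)},\qquad1-p\ge\frac{(1-\tau)(1+x)}{1+x(1-\tau)}.$$
It follows that $\theta:=\ln\frac{\tau(1-p)}{p(1-\tau)}\ge\ln(1+x)$. Viewing $p$ as a function of $x$, we also get
$$\frac{d}{dx}\mathsf{KL}(\tau\|p)=(1-\tau)\Big(1-\frac{1-\tau}{1-p}\Big)\ge\tau(1-\tau)\frac{x}{1+x}.$$
Integrating from $0$ gives $\mathsf{KL}(\tau\|p)\ge\tau(1-\tau)\phi(x)$.

Let $\xi_i=\mathbf 1[A_i\subseteq T]$, so that $h(T)=\sum_iq_i\xi_i-\tau$. Since $q_i\le\lambda$, Jensen's inequality gives $\mathbb Ee^{\theta q_i\xi_i/\lambda}\le(1-p+pe^\theta)^{q_i/\lambda}$. Therefore
$$\mathbb E\,h(T)_+\le\frac\lambda\theta\,\mathbb Ee^{\theta h(T)/\lambda}\le\frac\lambda\theta\,e^{-\mathsf{KL}(\tau\|p)/\lambda}\le\frac{\lambda}{\ln(1+x)}\,k^{-j(k-j)/k}.$$

No list is empty, so $h(\emptyset)=h([k])=0$. Thus $D$ is at most the sum of $h(T)_+$ over nonempty proper subsets $T$. For $j\le k/2$ we have $k^{j/k}=(k/j)^{j/k}j^{j/k}\le2\sqrt j$. Hence
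$$\sum_{j=1}^{k-1}\binom kjk^{-j(k-j)/k}\le2\sum_{1\le j\le k/2}\frac{k^{j^2/k}}{j!}\le2\sum_{j\ge1}\frac{(2\sqrt j)^j}{j!}=:C<\infty.$$
By (9), $\lambda/\ln(1+x)\le x/(k\ln k)$. This proves (10). Also by (9), the condition $1+x\le k$ holds whenever $k$ is large and $k\lambda\le4$.

**Achievability.** If $k\le1/\lambda$, then $x=\varepsilon$ in (10), and
$$\mathcal E(\mu_{1+\varepsilon})\le\frac1k+\frac\varepsilon k\Big(1+\frac C{\ln k}\Big).$$

If $k>1/\lambda$, split $[k]$ into groups with sizes $k'\in[n,2n)$. In each group draw an independent uniform list of mean size $1+x'$, where $\phi(x')=k'\lambda\ln k'$. Give each token the union of its lists. Alice can use the optimal coupling of the group containing $S$, so $\mathcal E$ is at most a weighted average of the groups' values.

Since $\phi(x)\sim x$ as $x\to\infty$, (10) shows that each group's value is $(1+o(1))\lambda L$. Finally, $\lambda L=\phi(\varepsilon)/k\le\varepsilon/k$.

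**Converse.** Fix $\mu$, and let $U$ be uniform on $n$ tokens. By Lemma 1(a), $\beta(\mu)\ge\mathbb ED(U,\mathbf A)$. Let $Z_s$ count the lists containing $s$. Then $Z_s\sim\mathrm{Bin}(n,a_s)$, where $a_s=\mu(s\in A)$.

Choose $T=\{s:Z_s/n\ge1/k\}$ in (1). A union bound over the keys outside $T$ gives $D\ge\sum_s(1/k-Z_s/n)_+$. Put $c=n/k$, which need not be an integer here, and let $\psi(a)=\mathbb E\big(1-\mathrm{Bin}(n,a)/c\big)_+$. We obtain
$$\mathcal E(\mu)\ge\frac1k\sum_s\big(a_s+\psi(a_s)\big)\ge\min_{a\in[0,1]}\{a+\psi(a)\}.$$

Fix $\eta\in(0,1)$, and put $a_0=(1+(1-\eta)\varepsilon)/k$ and $b=na_0$. We have $c\phi(\varepsilon)=n\lambda L\le(1+\lambda)L$. By (9), $b\le2c+4L$, and so $a_0\le(2+4L)/N\to0$.

It suffices to show that $a+\psi(a)$ is nonincreasing on $[0,a_0]$ for large $N$. Its minimum over $[0,1]$ is then at least $a_0$, since $\psi\ge0$.

Let $z_0=\max\{0,\lfloor c\rfloor-1\}$. For integers $0\le z\le z_0$, the function $(1-z/c)_+$ drops by $\min(1,1/c)$ between $z$ and $z+1$. Differentiating the binomial expectation gives, for $a\le a_0$,
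$$-\psi'(a)\ge\min(n,k)\,\Pr[\mathrm{Bin}(n-1,a)\le z_0]\ge N\Pr[\mathrm{Bin}(n-1,a_0)\le z_0].\tag{11}$$

Let $\Phi$ be the standard normal distribution function. The inequality of [17] states that, for $a\in(0,1)$ and integers $0\le z\le ta$,
$$\Pr[\mathrm{Bin}(t,a)\le z]\ge\Phi\Big(-\sqrt{2t\,\mathsf{KL}(z/t\,\|\,a)}\Big).$$
It applies with $t=n-1$, because $(n-1)a_0\ge\max\{0,c-1\}\ge z_0$. Using $\mathsf{KL}(x\|a)=\int_x^a\frac{y-x}{y(1-y)}\,dy$, we get
$$I:=(n-1)\,\mathsf{KL}\Big(\frac{z_0}{n-1}\,\Big\|\,a_0\Big)\le\frac1{1-a_0}\int_{z_0}^b\Big(1-\frac{z_0}y\Big)dy=\frac1{1-a_0}\int_{z_0}^b\ln\frac by\,dy.$$

The part of the last integral over $[c,b]$ equals $c\,\phi((1-\eta)\varepsilon)$. By convexity of $\phi$, this is at most $(1-\eta)(1+\lambda)L$.

On $(z_0,c]$, write $y=z_0+v$ with $0<v\le2$. Then $b\le2y+4+4L$, so $b/y\le(8+4L)/v$. This part is at most $\int_0^2\ln\big((8+4L)/v\big)\,dv=O(\ln L)$.

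Thus $I\le(1-\eta/2)L$ once $N$ exceeds a threshold depending only on $\eta$. The last probability in (11) is then at least $N^{-1+\eta/2-o(1)}$, which exceeds $1/N$ for large $N$. Hence $\psi'\le-1$ on $[0,a_0]$. Since $\eta$ was arbitrary, the converse follows.

**Finite vocabularies.** If $m\ge\lambda^{-2}$, then $\gamma\le\lambda/2$, while $\varepsilon/k\ge\lambda L$. The gap in Lemma 1 is therefore $o(\varepsilon/k)$. $\square$

### A.9 Proof of Proposition 3

By Lemma 1(a), we may evaluate singleton lists on the uniform distribution over $n$ tokens.

Suppose $k\le n$. By [18], $\mathbb E|\mathrm{Bin}(n,p)-np|\ge\sqrt{np(1-p)/2}$ for $n\ge2$ and $p\in[1/n,1-1/n]$. Hence
$$\beta_1\ge\frac k{2n}\,\mathbb E\Big|\mathrm{Bin}\Big(n,\frac1k\Big)-\frac nk\Big|\ge\sqrt{\frac{k-1}{8n}}\ge\frac14\sqrt{\frac kn}.$$
If $k>n$, then $\beta_1$ is at least the expected fraction of unused labels, which is $(1-1/k)^n\ge1/4$.

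For the last claim, use the term $1/(2k)$ when $k\le n^{1/3}$ and the term $\beta_1/2$ otherwise. $\square$

### A.10 Proof of Proposition 4

Put $\delta=j/k$ and $\mathsf M=\mathsf M(k,2j)$. The quantity to be bounded is $\frac12(\min_\mu\mathcal E(\mu)-\lambda)$.

**Lower bound.** By (8), exchangeability of $A$ and $A'$, and concavity of the minimum,
$$\mathcal E(\mu)\ge1-\mathbb E\min\Big\{\delta,\frac{|A\triangle A'|}{2k}\Big\}\ge\lambda+\frac1{2k}\Pr\big[|A\triangle A'|<2j\big].$$
The Motzkin–Straus theorem [19] states that two independent, identically distributed vertices of a graph are equal or adjacent with probability at least the reciprocal of its independence number. Apply it to the graph joining distinct sets at Hamming distance less than $2j$. The last probability is then at least $1/\mathsf M$.

**Upper bound.** We use the Bassalygo–Elias averaging argument. A uniformly random translate of an optimal code has on average $\mathsf M\binom k{\lfloor k/2\rfloor}2^{-k}\ge\mathsf M/(k+1)$ words of weight $\lfloor k/2\rfloor$. Choose a translate with at least this many, and let $\mu$ be uniform on those words.

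Distinct words satisfy $|A'\setminus A|\ge j$. The equality case of (8) gives $\mathcal E(\mu)\le\lambda+\delta(k+1)/\mathsf M$, and $\delta\le1/2$.

**The example.** Let $k=8$ and $\lambda=3/4$. For lists of size four, (8) gives
$$D=\frac14+\frac18\big(2-|A'\setminus A|\big)_+.$$
Under $\mu_4$, the set difference has size $0$ with probability $1/70$ and size $1$ with probability $16/70$. Hence $\beta_4=\frac14+\frac9{280}$. The uniform law on the 14 weight-four words of the extended Hamming code has $\beta(\mu)=\frac14+\frac1{56}$, which is smaller. $\square$
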